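# Fast Mixing Forces Long Walks in Memory-Bounded Markov Chain Distributed Particle Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Markov Chain Distributed Particle Filter (MCDPF), each of $N$ particles computes its weight during a $k$-step random walk on a network of $m$ sensors. We ask how small $k$ can be if the weight update is replaced by an arbitrary rule that uses $s$ bits per particle. As in the MCDPF, particles evolve independently until normalization, and nodes keep no record of them. We prove that a worst-case root mean square error of $1/100$ in one measurement update requires $k\gtrsim m+\delta m^2/s$, up to factors polylogarithmic in $mN$, where $\delta$ is the spectral gap. For $s$ of order at least $\log^2(mN)$, hierarchical networks of bounded degree attain this bound within a factor $m^\gamma$, for any fixed $\gamma>0$ and up to the same logarithms. With polylogarithmic memory and polynomially many particles, it follows that the MCDPF is nearly optimal on regular expanders at this accuracy. It also follows that expanders are nearly the worst networks of bounded degree: they need almost $m^2$ steps, whereas some slowly mixing networks need only $O(m^{1+\gamma})$. The three-dimensional torus needs almost $m^2$ steps as well.**

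***Index Terms*—Distributed estimation, lower bounds, Markov chain, particle filtering, spectral gap, time–space tradeoff.**

## I. Introduction

Particle filters approximate a posterior distribution by weighted samples [3], and their mean square convergence is well understood [4]. In a sensor network, each weight is a product of factors held by different nodes. Many distributed filters form this product along a fixed route, or by consensus [5], [6]. Convergence has also been studied for filters that distribute the resampling step [7], [8].

The Markov Chain Distributed Particle Filter (MCDPF) of Lee and West [1], [2] needs neither a route nor consensus. Each particle takes $k$ random walk steps and collects a fractional power of each local likelihood that it meets. The error bound of [1] has order $k^{-1/2}+N^{-1/2}$, with a constant that grows rapidly as the spectral gap $\delta$ closes. Lee and West take this as a reason to prefer fast mixing. They leave open how the exchange process should be chosen, and suggest that large networks may need hierarchical communication.

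This paper asks how much can be gained by changing the weight update and the network. We keep the architecture: the walk is not steered, nodes keep no record of particles, and particles do not interact before normalization. Each particle may carry $s$ bits besides its state, and these bits may be updated in any way. Put
$$L=10+\ln(mN).$$
We prove three results about a single measurement update.

1. On every network, a worst-case root mean square error of at most $1/100$ requires
$$k\ge c\Big(m+\frac{\delta m^2}{(s+L)L^4}\Big).$$
A version in terms of a mixing time holds for every irreducible aperiodic exchange chain, reversible or not (Theorem 13).
2. On the three-dimensional torus, the same accuracy requires $k\ge cm^2/((s+L)L^8)$, although the gap is small (Theorem 14).
3. Fix $\gamma>0$. For every $\delta_0$ between about $1/m$ and a small constant, there is a network of bounded degree and gap at least $\delta_0$ on which $k=O(m^\gamma(m+\delta_0m^2/s))$ steps give error $8/\sqrt N$, provided $s\ge C_\gamma L^2$ (Theorem 17).

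Thus, for polynomially many particles, the exponents in the first bound are the best possible. Once the weight rule and the network are both optimized, a larger gap is a cost.

The closest earlier work concerns the random-query model, in which a program with $s$ bits of memory reads independent uniformly random coordinates of an $m$-bit input. Raz and Zhan [9] proved that computing parity or majority with zero error takes about $m^2/s$ queries. Dinur [10] proved this for bounded error, up to logarithms. These theorems do not give our bounds, for two reasons. First, a walk on a sparse graph makes dependent queries, and our third result shows that dependence can remove the quadratic barrier. Second, a filter may discard all but a $1/N$ fraction of its particles. Applying [10] to the $N$ particles in succession bounds only $Nk$, which says nothing useful when $N\ge m$. Theorem 9 handles such rare events at a cost polylogarithmic in $mN$.

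Section II collects facts about random walks. Section III defines the class of filters and gives elementary upper bounds. Section IV proves the lower bounds. Section V constructs the hierarchical networks, and Section VI concludes.

## II. Random Walks on Graphs

Let $X_0,X_1,\ldots$ be an irreducible Markov chain on a set $V$ of $m\ge2$ nodes, with transition matrix $\mathcal A$ and stationary distribution $\Pi$. For an aperiodic chain, define the mixing time
$$\tau=\min\{t\ge1:\ \mathcal A^t(u,v)\ge\Pi_v/2\ \text{ for all }u,v\}.$$

When we speak of a network or graph $G=(V,E)$, the chain is the one used in [1], which moves to a uniformly chosen neighbor. Then $\Pi_v=d(v)/(2|E|)$, where $d(v)$ is the degree. The spectral gap is $\delta=1-\nu$, where $\nu$ is the second largest eigenvalue modulus. The largest expected hitting time is denoted $t_{\rm hit}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

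*Theorem 1:* On a connected graph, the mean return time to $v$ is $2|E|/d(v)$, and the mean time to go from $u$ to $v$ is at most $2|E|\operatorname{dist}(u,v)$. If $\delta>0$, then $\tau\le\lceil\delta^{-1}\ln(2m^2)\rceil$ and $t_{\rm hit}\le 2/(\delta\min_v\Pi_v)$. On the torus $\mathbb Z_\ell^3$, with $m=\ell^3$, we have $t_{\rm hit}\le Cm$.

*Proof:* See [11, Chs. 1, 10, 12] and [12, Ch. 3]. ■

*Theorem 2:* For a stationary walk on a graph with $\delta>0$, a function $f:V\to[-a,a]$, and real $\theta$,
$$\mathbf E\exp\Big(\theta\sum_{i=1}^k\big(f(X_i)-\Pi f\big)\Big)\le\exp(\theta^2ka^2/\delta).$$

*Proof:* Apply [13, Theorem 1], using $(1+\nu)/(1-\nu)\le2/\delta$. ■

*Lemma 3:* There are constants $\kappa\ge2$ and $c_1,C_1>0$ such that the following hold on $\mathbb Z_\ell^3$ whenever $r\ge C_1$ and $\ell\ge C_1r$. Call the Euclidean balls of radii $r$ and $\kappa r$ about a node $v$ its small and large balls.

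(a) Start at $z$ with $r-1<|z-v|\le r$. Conditionally on the exit point from the large ball, the walk hits $v$ before exiting with probability at most $C_1/r$.

(b) From outside the large ball, the walk enters the small ball within $c_1m/r$ steps with probability at most $1/2$.

*Proof:* We use the standard estimates for walks on $\mathbb Z^3$ [14, Chs. 2, 4, 6]. In (a), the unconditional probability is at most $C/r$. By Harnack's inequality, the exit distribution from $v$ is at most $C$ times that from $z$. This gives (a).

Summing the Gaussian upper bound on transition probabilities over periods shows that, from distance greater than $\kappa r$, the expected number of visits to $v$ in $t$ steps is at most $C(1/(\kappa r)+t/m)$. From inside the small ball, the expected number in $r^2$ steps is at least $c/r$. By the strong Markov property, the probability in (b) is at most $C(1/\kappa+c_1+r^3/m)$. Choose $\kappa$ large, $c_1$ small, and then $C_1$ large. ■

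## III. Particle Filters

### A. The Measurement Update

Let $\eta$ be the prediction distribution, and let $\rho_v(x)$ be the likelihood of the measurement at node $v$, up to a constant factor. Write $(\eta,\varphi)=\int\varphi\,d\eta$. The posterior $\pi$ is given by
$$(\pi,\varphi)=\frac{(\eta,\rho\varphi)}{(\eta,\rho)},\qquad\rho=\prod_{v\in V}\rho_v .$$
We call the problem *admissible* if $\rho$ and every $\rho_v$ take values in $[1/2,2]$. On these problems a centralized particle filter has error $O(N^{-1/2})$ uniformly in $m$. Any dependence on $m$ is therefore due to the network.

### B. Weight Rules with Bounded Memory

In an *$(s,k)$-rule*, a particle has a state $x\sim\eta$ and a register of $s$ bits, initially zero. Independently of $x$, it follows the chain for $k$ steps from a fixed initial distribution. At step $i$, its register is replaced by a randomized function of
$$i,\quad X_{i-1},\quad X_i,\quad x,\quad\text{the register},\quad\text{the function }\rho_{X_i}(\cdot).$$
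Its weight $w\in[0,\infty)$ is a function of $x$ and the final register. All these functions may depend on $\mathcal A$, $\eta$ and $N$, and need not be efficiently computable.

From $N$ independent particles, the filter forms the globally normalized estimate of [1, eq. (13)],
$$(\hat\pi,\varphi)=\frac{\sum_iw^i\varphi(x^i)}{\sum_iw^i},$$
with $0/0=0$. Its error is
$$\operatorname{err}=\sup\big\{\mathbf E[(\hat\pi,\varphi)-(\pi,\varphi)]^2\big\}^{1/2},$$
where the supremum is over admissible problems and $\|\varphi\|_\infty\le1$.

The MCDPF adds $(k\Pi_v)^{-1}\ln\rho_v(x)$ to $\ln w$ at each visit to $v$. With increments rounded to multiples of $1/(kN)$, it is a rule with $s=O(\ln(mkN))$ on any connected graph.

### C. Upper Bounds

*Lemma 4:* Suppose $w=\rho(x)e^{\xi}\mathbf 1_S$, where $|\xi|\le1/(2N)$ and $S$ is an event of probability at least $1/2$ that depends only on the walk. Then $\operatorname{err}\le8/\sqrt N$.

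*Proof:* For $\mathcal Z>0$, put $\bar w(\varphi)=(N\mathcal Z)^{-1}\sum_iw^i\varphi(x^i)$. Then
$$(\hat\pi,\varphi)-(\pi,\varphi)=(\hat\pi,\varphi)\,(1-\bar w(1))+\bar w(\varphi)-(\pi,\varphi).\tag{1}$$
If $\xi=0$, take $\mathcal Z=\mathbf Ew\ge1/4$. Then $\bar w(\varphi)$ has mean $(\pi,\varphi)$ and variance at most $8/N$, so the error is at most $2\sqrt{8/N}$. The factors $e^\xi$ change the estimate by at most $e^{1/N}-1\le2/N$. ■

*Theorem 5:* (a) On a regular graph with $\delta>0$ and a stationary start, the MCDPF has $\operatorname{err}\le C/\sqrt N+Cm/\sqrt{\delta k}$.

(b) On any connected graph, for $s\ge CL$, there is a rule with $\operatorname{err}\le8/\sqrt N$ and
$$k\le C\min\{|E|m,\ (1+m/s)\,t_{\rm hit}\ln m\}.$$

*Proof:* (a) We may assume $u=m^2/(\delta k)\le1$. Before rounding, $w=\rho(x)e^{\zeta}$, where $\zeta$ is the centered sum in Theorem 2 for $f(v)=(m/k)\ln\rho_v(x)$. Given $x$, we have $\mathbf Ee^\zeta\ge1$ and $\mathbf Ee^{2\zeta}\le e^{4u}$, so $\mathbf E(e^\zeta-1)^2\le Cu$. Now apply (1) with $\mathcal Z=(\eta,\rho)$. Rounding costs at most $2/N$.

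(b) Round each $\ln\rho_v(x)$ to the nearest multiple of $1/(mN)$. By Lemma 4, it suffices to add each rounded value exactly once, finish with probability at least $1/2$, and give weight zero to unfinished particles.

For the first bound, list the nodes in depth-first order and store a pointer to the next node to be added. This is the usual spanning tree tour [15], [16]. By Theorem 1 it finishes in expected time $O(|E|m)$, and Markov's inequality applies.

For the second bound, use block-by-block coupon collection (cf. [9]). Divide the nodes into groups of at most $\lfloor s/2\rfloor$, and give each group a time slot of length $Ct_{\rm hit}\ln m$. During a slot, one bit per group member records whether it has been added. A node is missed during its slot with probability at most $1/(2m)$. ■

## IV. Lower Bounds

We first show that, for a machine with little memory and independent random queries, flipping a typical input bit cannot make a rare event much rarer. We then show that an accurate filter yields statistics that violate this property. Finally, we simulate a walking particle by such a machine.

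### A. Preliminaries

Write $D$ for relative entropy and $I$ for mutual information, both in nats. Put $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $H^2\le\min(2,D)$. We need the following form of Shearer's inequality; see [17].

*Lemma 6:* Let $P$ be a product of finitely many probability measures. Let $J_v$ be sets of coordinates, with each coordinate in at most $b$ of them. For every probability measure $Q$,
$$\sum_vD(Q_{J_v}\|P_{J_v})\le b\,D(Q\|P).$$
Consequently, if $Z\sim P$, then $\sum_vI(M;Z_{J_v})\le b\,I(M;Z)$ for every random variable $M$.

*Proof:* The chain rule gives $D(Q\|P)=\sum_iD_i$, where $D_i=\mathbf E_QD(Q_{i\mid<i}\|P_i)\ge0$. The chain rule and convexity give $D(Q_{J_v}\|P_{J_v})\le\sum_{i\in J_v}D_i$. For the consequence, let $Q$ be the law of $Z$ given $M$, and average. ■

### B. Rare Events in Query Machines

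Fix $B\subseteq V$, an integer $b\ge1$ and a number $\sigma\ge L$. Put
$$\lambda=\lceil800L\rceil,\qquad\epsilon=1/(8\lambda).$$
An input is a vector $y\in\{\pm1\}^B$, and $y^v$ denotes $y$ with coordinate $v$ flipped. A *query* $\omega$ belongs to a countable set and *reads* a set $A(\omega)\subseteq B$ of size at most $b$. A collection $\Xi$ of queries reads $W(\Xi)=\bigcup_{\omega\in\Xi}A(\omega)$.

A *stage* acts on a state $M$, which has at most $e^\sigma$ possible values. It draws a Poisson process $\Xi$ of queries, whose finite intensity $\mu$ does not depend on $M$ or $y$ and satisfies
$$\mu\{\omega:v\in A(\omega)\}\le\epsilon\quad\text{for all }v\in B.\tag{2}$$
It then replaces $M$ by a randomized function of $(M,\Xi,y_{W(\Xi)})$. Let $K^y(M,\cdot)$ be the law of the new state.

A *query machine* first draws an environment $R$, whose law does not depend on $y$. The environment specifies $n\ge1$ stages, with $n$ fixed, and a set $A_0\subseteq B$ of size at most $b$. The initial state $M_0$ is a randomized function of $(R,y_{A_0})$. The stages are then run with independent randomness, producing $M_1,\ldots,M_n$.

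The first lemma controls the transition that actually occurs.

*Lemma 7:* Suppose $K^y(M,M')>0$. At most $b\lambda\ln(1/K^y(M,M'))$ coordinates $v$ satisfy
$$K^{y^v}(M,M')<(1-1/\lambda)K^y(M,M').$$

*Proof:* Let $p_v\le\epsilon$ be the probability that $v$ is read. Let $q_v$ be this probability conditioned on the transition to $M'$ under input $y$. Runs that do not read $v$ are unaffected by flipping it, so $K^{y^v}(M,M')\ge(1-q_v)K^y(M,M')$. Every coordinate in question therefore has $q_v>1/\lambda$, and
$$D(\operatorname{Ber}(q_v)\|\operatorname{Ber}(p_v))\ge q_v\big(\ln(q_v/p_v)-1\big)\ge1/\lambda .$$
Split $\Xi$ into independent parts according to the value of $A(\omega)$. Each part affects at most $b$ of the events "$v$ is read". Conditioning on the transition has relative entropy $\ln(1/K^y(M,M'))$. Lemma 6 and data processing finish the proof. ■

The second lemma controls the whole transition law. The input need not be uniform, because we will condition on the current state.

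*Lemma 8:* For every state $M$ and every law $\beta$ on inputs,
$$\sum_{v\in B}\mathbf E_{y\sim\beta}H^2\big(K^y(M,\cdot),K^{y^v}(M,\cdot)\big)\le500\,b\,\big(\sigma+D(\beta\|\mathrm{unif})\big).$$

*Proof:* We realize the stage's queries as a random subset of a larger collection.

*Step 1: Choosing the larger collection.* This step follows the idea of the area theorem for erasure channels [18]. For $W\subseteq B$, put $\Phi(W)=D(\beta_W\|\mathrm{unif})$, where $\beta_W$ is the marginal on $W$. This function is nonnegative and increasing. Put
$$\Delta(\omega,W)=\Phi(W\cup A(\omega))-\Phi(W)\ge0 .$$
If $W$ is read by a Poisson process of intensity $\mu_0+u\mu_1$, differentiating the Poisson probabilities gives
$$\frac{d}{du}\mathbf E\,\Phi(W)=\int\mathbf E\,\Delta(\omega,W)\,\mu_1(d\omega).\tag{3}$$
Let $\bar\mu=\mu/\epsilon$. By (3) and the mean value theorem, there is $t\in[1,2]$ such that a Poisson process $\Xi$ of intensity $t\bar\mu$, with $W=W(\Xi)$, satisfies $\int\mathbf E\Delta(\omega,W)\,\bar\mu(d\omega)\le\Phi(B)$. Take this process independent of $y$. The number $n_v$ of its queries that read $v$ is Poisson with mean at most $2$.

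Fix $v$, and multiply the intensity of the queries that read $v$ by $u\in[0,1]$. The resulting law has density $u^{n_v}e^{(1-u)\mathbf En_v}\le e^2$ with respect to the law of $\Xi$. At $u=0$, the set read can be coupled to lie in $W\setminus\{v\}$. Integrating (3) gives
$$\mathbf E[\Phi(W)-\Phi(W\setminus\{v\})]\le2e^2\int_{v\in A(\omega)}\mathbf E\Delta(\omega,W)\,\bar\mu(d\omega).$$
Summing over $v$,
$$\sum_v\mathbf E[\Phi(W)-\Phi(W\setminus\{v\})]\le2e^2b\,\Phi(B).\tag{4}$$

*Step 2: Deleting a coordinate.* Keep each query of $\Xi$ independently with probability $\epsilon/t$. The kept queries have intensity $\mu$, and we run the stage on them. Given $\Xi$, let $K^y_\Xi$ be the law of the new state $M'$. Let $K_\Xi^{y,v}$ be this law conditioned on discarding every query that reads $v$. Put
$$f_v(y)=H^2(K_\Xi^y,K_\Xi^{y,v})\le2 .$$

Fix $y$ and $\Xi$, and let $Z_v$ be the retention coins of the queries that read $v$. If $n_v\le4\lambda$, these queries are all discarded with probability at least $1/2$. Hence
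$$I(M';Z_v)\ge\tfrac12D(K_\Xi^{y,v}\|K_\Xi^y)\ge\tfrac12f_v(y).$$
Lemma 6 gives $\sum_vI(M';Z_v)\le b\sigma$. Also $\Pr(n_v>4\lambda)\le e^22^{-4\lambda}\le1/m$. Therefore
$$\sum_v\mathbf Ef_v(y)\le2b\sigma+2\le4b\sigma.\tag{5}$$

*Step 3: Flipping a coordinate.* Given $\Xi$, the function $f_v$ depends only on $y_W$, and it vanishes if $v\notin W$. For $v\in W$, let $\beta'_W$ be the image of $\beta_W$ under flipping $v$, and let $\bar\beta=(\beta_W+\beta'_W)/2$. Symmetry and the chain rule give
$$H^2(\beta_W,\beta'_W)\le4H^2(\beta_W,\bar\beta)\le4D(\beta_W\|\bar\beta)=4[\Phi(W)-\Phi(W\setminus\{v\})].$$
Since $\beta'_W\le2\beta_W+2(\sqrt{\beta'_W}-\sqrt{\beta_W})^2$ pointwise,
$$\mathbf E_\beta f_v(y^v)\le2\mathbf E_\beta f_v(y)+16[\Phi(W)-\Phi(W\setminus\{v\})].\tag{6}$$

Finally, $K_\Xi^{y,v}$ is unchanged when $v$ is flipped. Convexity and the triangle inequality bound the sum in the lemma by $2\sum_v\mathbf E[f_v(y)+f_v(y^v)]$. By (4)–(6), this is at most $24b\sigma+64e^2b\,\Phi(B)$. ■

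For $|B|$ odd, let $Y_\pm=\{y:\sum_vy_v=\pm1\}$. Write $\mathbf E_y$ for expectation under input $y$.

*Theorem 9:* There is an absolute constant $c_0>0$ with the following property. Consider a query machine with $|B|$ odd and $nb\sigma L\le c_0|B|$. Let $Y$ be $Y_+$ or $Y_-$. For each $y\in Y$, let $\psi_y$ be a $[0,1]$-valued function of $M_n$ with $\mathbf E_y\psi_y\ge e^{-L}$. Then
$$\mathbf E_{y^v}\psi_y\ge0.98\,\mathbf E_y\psi_y$$
for at least nine tenths of the pairs $(y,v)\in Y\times B$.

*Proof:* Under $P$, choose $(y,v)$ uniformly and run the machine on $y$. Define $Q$ by
$$\frac{dQ}{dP}=\frac{\psi_y(M_n)}{\mathbf E_y\psi_y}\le e^L .$$
Under $Q$, the pair $(y,v)$ is still uniform, and $v$ is independent of everything else. Let $K_j^y$ be the kernel of stage $j$, which depends on $R$. Put
$$p_j=K_j^y(M_{j-1},M_j),\qquad r_j=K_j^{y^v}(M_{j-1},M_j)/p_j,$$
$$h_j=H^2\big(K_j^y(M_{j-1},\cdot),K_j^{y^v}(M_{j-1},\cdot)\big).$$
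We bound the $Q$-probabilities of four bad events.

(i) *The coordinate $v$ lies in $A_0$.* This has probability at most $b/|B|$.

(ii) *Some $r_j$ is less than $1-1/\lambda$.* Since $\mathbf E_P\prod_jp_j^{-1}\le e^{n\sigma}$, Jensen's inequality gives $\mathbf E_Q\sum_j\ln(1/p_j)\le L+n\sigma$. By Lemma 7, the probability is at most $b\lambda(L+n\sigma)/|B|$.

(iii) *The sum $\sum_jh_j$ exceeds $1/(1200\lambda)$.* Let $\beta$ be the $Q$-law of $y$ given $(R,M_{j-1})$. We have $I_Q(y;R)\le D(Q\|P)\le L$, because $y$ and $R$ are independent under $P$. Also $|Y|\ge2^{|B|}/(|B|+1)$. Thus
$$\mathbf E_QD(\beta\|\mathrm{unif})=\ln(2^{|B|}/|Y|)+I_Q(y;R,M_{j-1})\le2L+\sigma .$$
Lemma 8 gives $\mathbf E_Qh_j\le2000b\sigma/|B|$. By Markov's inequality, the probability is at most $Cnb\sigma\lambda/|B|$.

(iv) *Neither (ii) nor (iii) occurs, but $\prod_jr_j<0.99$.* We use a supermartingale of the kind familiar from Hellinger processes [19]. Put $z_j=\sqrt{r_j}-1$. The second derivative of $(1+z)^{-\lambda}$ is at most $4\lambda^2$ for $z\ge-1/\lambda$, so
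$$r_j^{-\lambda/2}\mathbf 1\{r_j\ge1-1/\lambda\}\le1-\lambda z_j+2\lambda^2z_j^2 .$$
Here the left side is zero when the indicator vanishes, and the right side is then positive. Under $P$, given $(y,v,R,M_0,\ldots,M_{j-1})$, we have $\mathbf Ez_j=-h_j/2$ and $\mathbf Ez_j^2\le h_j$. Therefore
$$\mathbf E_P\prod_{j=1}^nr_j^{-\lambda/2}\mathbf 1\{r_j\ge1-1/\lambda\}\,e^{-3\lambda^2h_j}\le1 .$$
On event (iv), the product is at least $e^{\lambda/200-\lambda/400}$. The event thus has $Q$-probability at most $e^{L-\lambda/400}\le e^{-10}$.

For $c_0$ small, the four probabilities sum to at most $10^{-3}$. Let $\mathcal G$ be the event that none occurs. By Markov's inequality, $Q(\mathcal G\mid y,v)\ge0.99$ for at least nine tenths of the pairs. Given $R$, every trajectory $(M_0,\ldots,M_n)$ in $\mathcal G$ is at least $0.99$ times as likely under $y^v$ as under $y$. Hence
$$\mathbf E_{y^v}\psi_y\ge0.99\,Q(\mathcal G\mid y,v)\,\mathbf E_y\psi_y ,$$
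which proves the claim. ■

### C. A Two-State Filtering Problem

Let $\eta$ be uniform on $\{-1,1\}$. For $B\subseteq V$ of odd size and $y\in\{\pm1\}^B$, set
$$\rho_v(x)=2^{xy_v/2}\quad(v\in B),\qquad\rho_v(x)=1\quad(v\notin B).\tag{7}$$
These likelihoods arise when each sensor in $B$ reports the state correctly with probability $2/3$ and the other sensors are uninformative. For $y\in Y_\pm$ the problem is admissible, and the state $x_y=\sum_vy_v$ has posterior probability $2/3$. In this subsection, $\mathbf E_y$ refers to the filter run on (7). Put
$$a=1-2^{-1/N}\ge1/(2N).$$

*Lemma 10:* Suppose $\operatorname{err}\le1/100$ and $|B|$ is odd. There exist $Y\in\{Y_+,Y_-\}$ and functions $\psi_y(x,w)\in[0,1]$ of a single particle, for $y\in Y$, with $\mathbf E_y\psi_y=a$, such that
$$\mathbf E_{y^v}\psi_y<0.9a$$
for more than a quarter of the pairs $(y,v)\in Y\times B$.

*Proof:* Under input $y\in Y_+\cup Y_-$, let $U$ and $U'$ be the total weights at $x_y$ and $-x_y$. By Chebyshev's inequality, the estimated probability of $x_y$ is below $5/8$ with probability at most $24^2/10^4=0.0576$. Outside this event, $U>0$ and $U+U'\le1.6U$.

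By continuity, there is $\theta_y>0$ with $\mathbf E_ye^{-\theta_yU}=1/2$. Put
$$\psi_y(x,w)=\mathbf 1\{x=x_y\}(1-e^{-\theta_yw}).$$
Independence of the particles gives $(1-\mathbf E_y\psi_y)^N=1/2$, so $\mathbf E_y\psi_y=a$.

Take two inputs that differ in one coordinate, one in $Y_+$ and one in $Y_-$. Name them $y$ and $z$ so that $\theta_y\le\theta_z$. Then $1-e^{-\theta_zw}\ge\psi_y+\psi_z$. If $\mathbf E_z\psi_y\ge0.9a$, it follows that
$$\mathbf E_ze^{-\theta_z(U+U')}\le(1-1.9a)^N\le(1-a)^{1.9N}=2^{-1.9}<0.268 .$$
But accuracy under $z$ and Jensen's inequality give
$$\mathbf E_ze^{-\theta_z(U+U')}\ge\mathbf E_ze^{-1.6\theta_zU}-0.0576\ge2^{-1.6}-0.0576>0.272 .$$
Hence $\mathbf E_z\psi_y<0.9a$.

There are $|Y_+|(|B|+1)/2$ such neighboring pairs. For at least half of them, the input named $y$ lies in the same one of $Y_+$ and $Y_-$. Take that set as $Y$. ■

Say that a query machine *simulates* a rule if, for every $y$, it can be coupled with one particle so that its final state reports either that particle's pair $(x,w)$ or "abort". The abort probability must be at most $1/(100N)$.

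*Lemma 11:* Suppose a rule has $\operatorname{err}\le1/100$. Then $k\ge m/80$. Moreover, every query machine that simulates the rule, with $|B|$ odd, satisfies $nb\sigma L>c_0|B|$.

*Proof:* First apply Lemma 10 with $|B|\ge m-1$. Let $F_v$ be the event that one of the particle's $k$ steps lands at $v$. For each $y$,
$$\mathbf E_{y^v}\psi_y\ge a-\mathbf E_y[\psi_y\mathbf 1_{F_v}],\qquad\sum_v\mathbf E_y[\psi_y\mathbf 1_{F_v}]\le ka .$$
At most $10k$ coordinates can therefore have $\mathbf E_{y^v}\psi_y<0.9a$. Hence $10k\ge|B|/4\ge m/8$.

For the second claim, apply Lemma 10 to the machine's set $B$, and set $\psi_y=0$ on abort. The machine's expectation of $\psi_y$ under $y$ is at least $0.98a\ge e^{-L}$. Under any input, it is at most the particle's expectation. If $nb\sigma L\le c_0|B|$, Theorem 9 gives $\mathbf E_{y^v}\psi_y\ge0.98^2a$ for nine tenths of the pairs. This contradicts Lemma 10. ■

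### D. The Lower Bound for a General Chain

It remains to simulate a walk by independent queries. We adapt Nummelin's splitting [20]. Splitting over several steps leaves dependence between neighboring segments. We confine that dependence to paths that avoid $B$, which the machine can generate without reading its input.

*Lemma 12:* Suppose the chain is aperiodic and $\tau\Pi(B)\le1/32$. Using extra randomness, the walk can be cut into consecutive paths $\Gamma_0,\Lambda_1,\Gamma_1,\Lambda_2,\ldots$ with the following properties.

(a) The *pieces* $\Gamma_i$ are independent, and identically distributed for $i\ge1$.

(b) Each *link* $\Lambda_i$ has $2\tau$ steps, none landing in $B$. Given the pieces, the links are independent, and the law of each depends only on its endpoints.

(c) Each piece has at least $\tau$ steps. For integer $j\ge1$, it has more than $3\tau j$ steps with probability at most $e^{-j/256}$.

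(d) Some step of $\Gamma_1$ lands at $v$ with probability at most $768\tau\Pi_v$.

*Proof:* Let $S(u,v)=\Pr_u(X_\tau=v;\ X_1,\ldots,X_\tau\notin B)$ and $F=\mathcal A^\tau-S\ge0$. Then $\sum_{u,v}\Pi_uF(u,v)\le1/32$. By Markov's inequality, each of the sets
$$V_0=\Big\{u:\sum_zF(u,z)\le\tfrac1{16}\Big\},\qquad V_1=\Big\{v:\sum_z\Pi_zF(z,v)\le\tfrac{\Pi_v}{16}\Big\}$$
has $\Pi$-measure at least $1/2$.

Fix $u\in V_0$ and $v\in V_1$. If $S(u,z)<\Pi_z/4$, then $F(u,z)>\Pi_z/4$, so such $z$ have measure at most $1/4$. Likewise, the $z$ with $S(z,v)<\Pi_v/4$ have measure at most $1/4$. Summing over the remaining $z$ gives $S^2(u,v)\ge\Pi_v/32$.

Run the walk in rounds of $3\tau$ steps. Let $u$ be the position after the first $\tau$ steps of a round, and $v$ the position at its end. If $u\in V_0$, $v\in V_1$, and the last $2\tau$ steps avoid $B$, declare those steps a link with probability $\Pi_v/(32S^2(u,v))$.

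Given the past up to $u$, and given that a link is declared, its endpoint has law $\Pi(\cdot\mid V_1)$. Given also the endpoint, the link is a bridge of the chain conditioned to avoid $B$. This proves (a) and (b).

Each round has $u\in V_0$ with conditional probability at least $1/4$, and then produces a link with probability $\Pi(V_1)/32\ge1/64$. This proves (c).

The path $\Gamma_1\Lambda_2$ starts and ends with the same law. Its length is a randomized stopping time with mean at most $768\tau$. Its expected occupation measure is therefore invariant, and equals $\Pi$ times the mean length. This proves (d). ■

We can now prove the main result.

*Theorem 13:* For every irreducible aperiodic chain on $m$ nodes, every initial distribution and every $N$, an $(s,k)$-rule with $\operatorname{err}\le1/100$ satisfies
$$k\ge c\Big(m+\frac{m^2}{\tau(s+L)L^3}\Big).\tag{8}$$
On every connected graph, such a rule satisfies
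$$k\ge c\Big(m+\frac{\delta m^2}{(s+L)L^4}\Big).\tag{9}$$

*Proof:* Lemma 11 gives $k\ge m/80$. This is (9) when $\delta=0$. For $\delta>0$, (9) follows from (8) and Theorem 1. In proving (8), we may assume $k\le m^2$ and $m\ge C\tau L$ with $C$ large, since otherwise (8) already holds.

*Choice of $B$.* At least $m/2$ nodes have $\Pi_v\le2/m$. Among them, choose a uniformly random set $B$ whose size is the largest odd integer not exceeding $m/(64\tau)$. Then $\tau\Pi(B)\le1/32$. Put $b=\lceil1024L\rceil$. For a fixed set $T$ of at most $3\tau b$ nodes,
$$\mathbf E\,2^{|T\cap B|}=\sum_{T'\subseteq T}\Pr(T'\subseteq B)\le\Big(1+\frac1{32\tau}\Big)^{3\tau b}\le e^{b/10}.$$
Hence $\Pr(|T\cap B|>b)\le e^{-b/2}$. By averaging, we can fix $B$ so that, except with probability $ke^{-b/2}$, every stretch of $3\tau b$ steps that starts before time $k$ lands on at most $b$ distinct nodes of $B$.

Call a piece *oversized* if it lands on more than $b$ nodes of $B$. At most $k$ pieces start before time $k$. By Lemma 12(c), one of them is oversized with probability at most $ke^{-b/2}+ke^{-b/256}\le2e^{-2L}$.

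*The machine.* Queries are pieces. A piece reads the nodes of $B$ on which it lands, except that an oversized piece reads nothing. The environment is $\Gamma_0$, and $A_0$ is the set that it reads. The intensity of each stage is $\epsilon m/(1536\tau)$ times the law of $\Gamma_1$, so (2) follows from Lemma 12(d). Take $n=\lceil1536k/(\epsilon m)\rceil\le CLk/m$ stages.

The state holds $x$, the register, the current node, a step counter and an abort flag. We may therefore take $\sigma\le C(s+L)$.

The machine draws $x$ and runs the rule along $\Gamma_0$. In each stage, it puts its queries in uniformly random order. For each query, it samples a link from the current node to the start of that piece, and runs the rule along the link and the piece. Links need no input, because $\rho_v=1$ outside $B$. The machine idles once $k$ steps are complete. It aborts if it needs an oversized piece or has not finished after $n$ stages.

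By Lemma 12, this reproduces a particle exactly unless it aborts. The total number of queries is Poisson with mean at least $k/\tau$, and any number at least $k/(3\tau)$ suffices. The probability of having too few is at most $e^{-2k/(9\tau)}\le e^{-2L}$. The abort probability is thus at most $3e^{-2L}\le1/(100N)$.

Lemma 11 now gives $C(k/m)(s+L)L^3\ge c\,m/\tau$, which proves (8). ■

### E. The Three-Dimensional Torus

On the torus, (9) gives only about $m^{4/3}$ steps for small memory. A different simulation recovers the quadratic bound. It conditions on the endpoints of excursions, a standard device in the study of unvisited sets; see, for example, [21].

*Theorem 14:* On $\mathbb Z_\ell^3$, with $m=\ell^3$, any initial distribution and any $N$, an $(s,k)$-rule with $\operatorname{err}\le1/100$ satisfies
$$k\ge c\Big(m+\frac{m^2}{(s+L)L^8}\Big).$$

*Proof:* Again $k\ge m/80$, and we may assume $k\le m^2$. With the constants of Lemma 3, put
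$$r=\lceil C_2L^2\rceil,\qquad J=\lfloor\epsilon r/(2C_1)\rfloor,$$
where the constant $C_2$ is large enough that $J\ge100L$. We may assume $m\ge Cr^3$ with $C$ large, since otherwise $k\ge m/80$ proves the claim. Choose $B$ of odd size at least $cm/r^3$, with pairwise distances greater than $3\kappa r$.

An *excursion* at $v\in B$ starts when the walk enters the small ball about $v$, and ends when it next leaves the large ball. If $X_0$ is already in a small ball, we do not count that first excursion, and its center forms $A_0$. Otherwise $A_0$ is empty.

Let $R$ be the whole path with the interior of each counted excursion erased. By the strong Markov property, these excursions are independent given $R$, and each is a walk conditioned on its exit point. By Lemma 3(a), excursion $i$ hits its center with conditional probability $p_i\le C_1/r\le1/2$.

Divide the sequence of excursions into stages, closing a stage as soon as it contains $J$ excursions with the same center. This division is determined by $R$. The queries of a stage are the indices of its excursions. Query $i$ reads the center of excursion $i$ and has intensity $-\ln(1-p_i)\le2C_1/r$. Thus $b=1$ and (2) holds.

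If query $i$ is drawn at least once, the machine samples excursion $i$ conditioned to hit its center. Otherwise it samples the excursion conditioned to miss. The resulting path has the correct law, and the machine can run the rule along it with $\sigma\le C(s+L)$.

It remains to count stages. By Lemma 3(b), each gap between successive excursions at $v$ exceeds $c_1m/r$ with conditional probability at least $1/2$. Among $J-1$ specified consecutive gaps, at least a quarter are this long, except with probability $e^{-(J-1)/8}$. Take a union bound over $v$ and over the first $k$ excursions at $v$. Except with probability $mke^{-(J-1)/8}\le e^{-2L}$, every stage completed before time $k$ lasts at least
$$\frac{(J-1)c_1m}{4r}\ge\frac{cm}{L}$$
steps. Hence a machine with $n\le CLk/m$ stages, which aborts if unfinished, simulates the rule. Lemma 11 gives $C(k/m)(s+L)L^2\ge cm/L^6$. ■

For $s\ge CL$ and $N\ge800^2$, Theorems 1, 5, 13 and 14 show that the least number of steps giving error $1/100$ is $m+m^2/s$, up to powers of $L$, both on this torus and on regular graphs with gap bounded below.

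## V. Networks That Attain the Bound

### A. A Hierarchical Construction

We build clusters that the walk tends to cover before it leaves them. A particle then needs detailed records only for the cluster that it currently occupies.

Fix $\gamma\in(0,1)$. Choose an integer $p$ so large that
$$g=\lceil4(1+\ln p)\rceil\le\min(p/2,\ p^{\gamma/3}).$$
A copy of $T_i$ *hanging from* a node consists of a path of $g^i$ edges that starts at that node, called the stem. For $i\ge1$, it also contains $p$ copies of $T_{i-1}$ hanging from the far end of the stem. Not counting the attachment node, $T_i$ has $t_i=\sum_{j=0}^ip^{i-j}g^j\in[p^i,2p^i]$ nodes. Its depth is at most $2g^i$.

There are constants $q_0$ and $c_2>0$ such that, for every even $q\ge q_0$, some cubic graph on $q$ nodes has spectral gap at least $c_2$ [22]. Such a graph has diameter $O(\ln q)$. Call it the core, and hang one copy of $T_h$ from each of its nodes. The resulting graph $G_{q,h}$ has $m=q(1+t_h)$ nodes, at most $3m/2$ edges, and degrees at most $p+1$.

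*Lemma 15:* The spectral gap of $G_{q,h}$ is at least $c_3(pg)^{-h}$, for an absolute constant $c_3\in(0,1]$.

*Proof:* For $\chi=\pm1$, put $\mathcal E_\chi(f)=\sum_{uv\in E}(f(u)-\chi f(v))^2$. Let $v$ lie in the tree at the core node $u$. Telescoping along the path from $u$ to $v$ and applying Cauchy–Schwarz bounds $f(v)^2$ by $2f(u)^2$ plus $4g^h$ times that tree's contribution to $\mathcal E_\chi(f)$. The degrees of $u$ and its tree sum to at most $7p^h$. Hence
$$\sum_vd(v)f(v)^2\le7p^h\Big(2\sum_{u\in\rm core}f(u)^2+4g^h\mathcal E_\chi(f)\Big).$$
The gap of the core gives $\sum_{u\in\rm core}f(u)^2\le\mathcal E_\chi(f)/(3c_2)$. For $\chi=-1$ this holds for every $f$, and for $\chi=1$ it holds whenever $f$ sums to zero on the core. The Rayleigh quotient of $I-\chi\mathcal A$ is $\mathcal E_\chi(f)/\sum_vd(v)f(v)^2$. The Courant–Fischer theorem therefore bounds both ends of the spectrum as claimed. ■

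In the rest of this section, the *value* of a node is $\ln\rho_v(x)$ rounded to the nearest multiple of $1/(mN)$. A *trip* into a copy of $T_i$ starts with a step from the attachment node into the stem, and ends on return to the attachment node.

*Lemma 16:* Using $O((i+1)(p+L))$ bits, a particle can end each trip into $T_i$ by reporting either failure or the exact sum of the values in $T_i$. Success depends only on the path, and has probability $\alpha_i\ge1/(2g^i)$.

*Proof:* At the start of the trip, open a frame containing a partial sum, the greatest depth reached on the stem, and $p$ bits, all zero. When the particle reaches a new depth on the stem, add that node's value. Handle trips into the $p$ subcopies recursively. When such a trip succeeds and the bit of its subcopy is unset, add the reported sum and set the bit.

At the end of the trip, report success if the whole stem has been seen and, for $i\ge1$, all bits are set. In either case, erase the frame. A successful report counts each value exactly once. Open frames are nested, so at most $i+1$ are stored at a time.

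Clearly $\alpha_0=1$. For $i\ge1$, the gambler's ruin formula shows that the trip reaches the far end $u$ of the stem with probability $g^{-i}$. Each departure from $u$ begins a successful trip into a specified subcopy with probability $\alpha_{i-1}/(p+1)$. It reaches the attachment node before returning to $u$ with probability $g^{-i}/(p+1)$.

When $j$ bits are unset, the trip therefore ends before another bit is set with probability at most $g^{-i}/(j\alpha_{i-1})\le2/(jg)$. Summing over $j\le p$ gives at most $2(1+\ln p)/g\le1/2$. Hence $\alpha_i\ge g^{-i}/2$. ■

*Theorem 17:* For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Whenever $1/m_0\le\delta_0\le1/C_\gamma$, there is a connected graph with $m\in[m_0,C_\gamma m_0]$ nodes, degrees at most $C_\gamma$, and spectral gap at least $\delta_0$. On this graph, for every initial distribution, every $N$ and every $s\ge C_\gamma L^2$, some $(s,k)$-rule has
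$$\operatorname{err}\le\frac8{\sqrt N},\qquad k\le C_\gamma m^\gamma\Big(m+\frac{\delta_0m^2}{s}\Big).$$

*Proof:* Let $h\ge0$ be the largest integer with $c_3(pg)^{-h}\ge\delta_0$. Let $q$ be the smallest even integer that is at least $\max(q_0,m_0/(1+t_h))$. Since $p^h\le m_0$, the graph $G_{q,h}$ has the required size. Lemma 15 gives the required gap.

Fix a core node $u$. It has degree $4$ and mean return time $|E|/2$. By Lemma 16, each departure from $u$ begins a successful trip into its tree with probability at least $1/(8g^h)$. The diameter of the graph is $O(g^h+\ln m)$. By Theorem 1 and Wald's identity, the expected time from any start to reach $u$ and then complete a successful trip is at most
$$2|E|\operatorname{diam}(G_{q,h})+4|E|g^h\le Cmg^h\ln m .$$
By Markov's inequality and the Markov property, a time slot of length $Cmg^h\ln^2m$ contains such a trip except with probability $1/(2q)$.

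Divide the core nodes into groups of at most $\lfloor s/2\rfloor$, and give each group one slot. During a slot, keep one bit per group member. When a successful trip ends at a member $u$ whose bit is unset, add the reported sum and the value of $u$ to a running total, and set the bit. The frames and the total fit in the other $s/2$ bits, because $h=O(L)$.

If every group is completed, let $w$ be the exponential of the total. Otherwise let $w=0$. Completion depends only on the walk and has probability at least $1/2$, so Lemma 4 gives the error bound.

The number of steps is at most $C(1+q/s)mg^h\ln^2m$. Maximality of $h$ gives $q\le mp^{-h}\le C_\gamma\delta_0mg^h$. Also $g^{2h}\le p^{2h\gamma/3}\le m^{2\gamma/3}$. These estimates give the bound on $k$. ■

### B. Comparison of Networks

Table I takes $s$ to be a sufficiently large constant times $L^2$, and $800^2\le N\le m^{O(1)}$. Powers of $\ln m$ are suppressed.

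**TABLE I. Steps needed for error $1/100$, with the best weight rule**

| Network | Necessary | Sufficient |
|---|---|---|
| Any connected network of bounded degree, with gap $\delta$ | $m+\delta m^2$ | $m^2$ |
| Regular graph with gap bounded below | $m^2$ | $m^2$ (the MCDPF, stationary start) |
| Three-dimensional torus | $m^2$ | $m^2$ |
| Theorem 17 with $\delta_0=m_0^{-\alpha}$, $0<\alpha\le1$ | $m^{2-\alpha}$ | $m^{2-\alpha+\gamma}$ |

Adding communication links can therefore hurt every weight rule. Take the last network with $\alpha=1$, and superimpose a cubic expander on its nodes. Degrees stay bounded, and the forms $\mathcal E_{\pm1}$ dominate those of the expander, so the gap becomes a constant. The required number of steps rises from $O(m^{1+\gamma})$ to $m^{2-o(1)}$.

## VI. Conclusion

We have bounded what any weight rule can achieve when particles walk independently through nodes that keep no record of them. With polylogarithmic memory and polynomially many particles, no rule reaches error $1/100$ on a regular expander more than a polylogarithmic factor sooner than the MCDPF. Among networks with gap at least $\delta$, the best possible number of steps is $m+\delta m^2/s$, up to powers of $L$ and an arbitrarily small power of $m$, in the range of Theorem 17.

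This does not conflict with the bound of [1], which concerns one particular rule. That rule estimates the log-likelihood by averaging, and its error bound improves with mixing. A rule that counts each sensor exactly once instead benefits from finishing one region before entering another. In this sense the hierarchical communication anticipated in [1] does help, and it does so by slowing the mixing.

The lower bounds concern worst-case measurements in a single update. They do not cover methods that steer particles, store marks at nodes, share measurements, or combine the registers of different particles. We have not optimized the powers of $L$. We have also not settled the two-dimensional torus, where recurrence defeats the proof of Theorem 14 and our bounds leave the number of steps between order $m$ and order $m^2$.
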